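# On Best Approximation of Individual Functions by Ridge Functions

Claude

*Autonomous unpublished manuscript*

We characterize the functions, supported inside a ball, that can be approximated in $L_2$ at a given rate by sums of $n$ arbitrary ridge functions of $l$ variables. The criterion is exact up to constants and is expressed through the Fourier transform and the polynomials vanishing on the ridge directions. It is also shown that for $2\le l\le d-3$ cancellation between very large summands can improve the exponent of approximation.

## 1. INTRODUCTION

Fix integers $d\ge2$ and $1\le l\le d-1$, and put $m=d-l$. By a ridge function we mean a function $h(\pi_Lx)$, where $\pi_L$ is the orthogonal projection of $\mathbf R^d$ onto an $l$-dimensional subspace $L$, and $h\colon L\to\mathbf C$ is continuous. For $l=1$ these are the usual functions $h(a\cdot x)$. For a finite nonempty family $A$ of such subspaces put

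$$Z(A)=\bigcup_{L\in A}L,\qquad M(A)=\Big\{\sum_{L\in A}h_L(\pi_Lx)\Big\},\qquad M_n=\bigcup_{\operatorname{card}A\le n}M(A),$$

and let $M_0=\{0\}$.

Vostrecov and Kreines [20] and Lin and Pinkus [10] proved that ridge functions with prescribed directions span a dense set if and only if no nonzero homogeneous polynomial vanishes on these directions. Maiorov [12] found the order $n^{-r/(d-1)}$ of approximation of the Sobolev class $W_2^{r,d}$ by $M_n$ for $l=1$. Geuchen *et al.* [7] obtained the order $n^{-r/m}$ for all $l$. These theorems concern the worst function in a class. They do not say which functions are approximated faster.

For individual functions, sufficient conditions were given by Barron [1] and Candès [5]. Two-sided estimates are known for radial functions (Oskolkov [15], Konovalov *et al.* [8]; see Wang [22] for a recent application). Eldan and Shamir [6] derived lower bounds from the fact that, for a special weight on $\mathbf R^d$, a weighted ridge function has its spectrum in a tube. On a bounded domain this argument requires bounds on the summands, a difficulty discussed in [16]. In tomography, Logan [11] and Natterer [13, Chap. III] described a ball of frequencies resolved by a given set of directions.

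We determine the whole set of frequencies resolved by an arbitrary family $A$. Let $B$ be the unit ball of $\mathbf R^d$, and let $S$ be the unit sphere with normalized measure $\sigma$. Distances and inner products are taken in $L_2(B)$ unless another space is indicated. Admitting locally integrable $h$, as in [12], changes no distance, as one sees by dilating slightly and mollifying. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Constants $c,c_0,c_1,\dots$ are positive and depend only on $d$. Constants $C$ may depend on other fixed parameters.

For $\omega\in S$ let $k_A(\omega)$ be the least degree of a real polynomial $P$ such that

$$P=0\ \text{ on } Z(A)\cap S,\qquad P(\omega)=\max_S|P|=1. \tag{1}$$

If there is no such polynomial, put $k_A(\omega)=\infty$. The sets $\{k_A\le k\}$ are closed, so $k_A$ is measurable. Define

$$\rho_A(\xi)=\frac{|\xi|}{k_A(\xi/|\xi|)},\qquad \rho_A(0)=0,\qquad \Omega(A)=\{\xi\in\mathbf R^d:\rho_A(\xi)\le1\}.$$

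We call $\Omega(A)$ the *shadow* of $A$. Our first result is a quantitative form of the density criterion.

**THEOREM 1.** *For every finite family $A$ and every $f\in L_2(\mathbf R^d)$,*

$$\operatorname{dist}(f,M(A))^2\le c_1\int\min\{1,\rho_A(\xi)^2\}\,|\hat f(\xi)|^2d\xi .$$

*If $f$ vanishes outside $\theta B$, where $0<\theta<1$, then also*

$$\operatorname{dist}(f,M(A))^2\ge c_2\int_{\rho_A(\xi)\ge c_3/(1-\theta)}|\hat f(\xi)|^2d\xi .$$

The constants depend neither on the number of subspaces nor on the angles between them. We may therefore optimize over $A$. Put

$$E_n(f)=\inf_{\operatorname{card}A\le n}\Big(\int_{\mathbf R^d\setminus\Omega(A)}|\hat f(\xi)|^2d\xi\Big)^{1/2},\qquad E_0(f)=\|\hat f\|_{L_2(\mathbf R^d)}.$$

The central result consists of matching direct and inverse inequalities.

**THEOREM 2.** *There is an integer $a=a(d)$ such that for all $f\in L_2(\mathbf R^d)$ and $J\ge0$,*

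$$\operatorname{dist}(f,M_{a2^J})\le c\sum_{j=-1}^{J}e^{-(J-j)^2}E_{[2^j]}(f). \tag{2}$$

*If $f$ vanishes outside $\theta B$, $\theta<1$, then for an integer $b=b(d,\theta)$ and all $n\ge1$,*

$$E_{bn}(f)\le c\operatorname{dist}(f,M_n). \tag{3}$$

*Consequently, for such $f$ and all $\alpha>0$, $0<q\le\infty$,*

$$\|f\|_2+\big\|\{2^{\alpha j}\operatorname{dist}(f,M_{2^j})\}_{j\ge0}\big\|_{l_q}\asymp\|f\|_2+\big\|\{2^{\alpha j}E_{2^j}(f)\}_{j\ge0}\big\|_{l_q},$$

*with constants independent of $f$. In particular, $\operatorname{dist}(f,M_n)=O(n^{-\alpha})$ if and only if $E_n(f)=O(n^{-\alpha})$.*

No smoothness of $f$ is assumed and no logarithmic factor is lost. The theorem shows that the rate depends only on $|\hat f|$, and is inherited by every $g$ with $|\hat g|\le|\hat f|$. The criterion is an interior one. It extends to arbitrary functions after a cutoff (Corollary 1), but it does not describe effects at the boundary of $B$. The $L_2$ orders of [12, 7] follow from it, with an explicit extremal function (Corollary 2).

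One might expect the shadow to be essentially a neighborhood of $Z(A)$. In general this is false. For $2\le l\le d-3$ we construct shadows of $n$ subspaces that cannot be covered by the unit neighborhoods of fewer than $cn^{7/6}$ subspaces. This leads to the following result.

**THEOREM 3.** *Let $2\le l\le d-3$ and $\alpha>0$. There is $f\in L_2(B)$ with $\operatorname{dist}(f,M_n)=O(n^{-\alpha})$ and with the following property. Let $\gamma>0$ and $\beta>6\alpha/7$. If $n$ is large enough, then every sum $g$ of $n$ ridge functions, each of $L_2(B)$-norm at most $n^\gamma$, satisfies*

$$\|f-g\|_2\ge n^{-\beta}.$$

The proofs run as follows. A function is orthogonal to $M(A)$ exactly when its Fourier transform vanishes on $Z(A)$. In Section 2 we estimate such transforms at a single point in terms of $\rho_A$, including the case of multiple zeros. In Section 3 we pass from a single frequency to an arbitrary function by averaging over shifts. In Section 4 we study families whose members coalesce. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6. The known results that we use are stated in the Appendix.

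## 2. POLYNOMIALS AND ENTIRE FUNCTIONS VANISHING ON A UNION OF SUBSPACES

Write $Z=Z(A)$ and $\|P\|=\max_S|P|$. Let $P$ satisfy (1) and have degree $k$. Its even part or its odd part is at least $1/2$ at $\omega$. Multiplying the monomials of that part by powers of $|x|^2$, we obtain a homogeneous polynomial $H$ of degree $j\le k$ such that

$$H=0\text{ on }Z,\qquad |H(x)|\le|x|^j\quad(x\in\mathbf R^d),\qquad H(\omega)\ge1/2. \tag{4}$$

**LEMMA 1.** *If a complex polynomial $P$ of degree at most $N$ vanishes on $Z\cap S$, then $|P(\omega)|\le4N\|P\|/k_A(\omega)$ for all $\omega\in S$.*

*Proof.* We may assume that $\|P\|=1$ and $v=P(\omega)>0$. Let $j$ be the least odd integer with $j\ge\pi/(2v)$. Then $j\le4/v$, and the polynomial $Q=v^{-1}\sin(\pi/(2j))\operatorname{Re}P$ satisfies $\|Q\|\le1$. The function $\sin(j\arcsin Q)$ is a polynomial of degree $j$ in $Q$, and it satisfies (1). Hence $k_A(\omega)\le jN\le4N/v$. ∎

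The size of a shadow is bounded by a trace argument of the kind used by Landau [9].

**LEMMA 2.** *For all $t>0$ we have $\sigma\{k_A>t\}\le c\,t^{-m}\operatorname{card}A$.*

*Proof.* We may assume that $t\ge8$. Put $k=[t/8]$. Let $V\subset L_2(S,\sigma)$ consist of the real polynomials of degree at most $k$. Its dimension is $D\asymp k^{d-1}$, and by rotation invariance its reproducing kernel equals $D$ on the diagonal.

The polynomials vanishing on $Z\cap S$ form a subspace of codimension $D'\le ck^{l-1}\operatorname{card}A$. Its reproducing kernel $\mathcal K$ satisfies

$$|\mathcal K(\omega,\eta)|\le D,\qquad \int_S(D-\mathcal K(\omega,\omega))\,d\sigma=D'.$$

Thus $\mathcal K(\omega,\omega)\ge D/2$ outside a set of measure at most $2D'/D$. At each such $\omega$, Lemma 1 applied to $\mathcal K(\omega,\cdot)$ gives $k_A(\omega)\le8k\le t$. ∎

Let $\mathcal E$ be the class of entire functions on $\mathbf C^d$ with $|F(\zeta)|\le e^{|\operatorname{Im}\zeta|}$. By Montel's theorem it is compact under locally uniform convergence. For an integer $K\ge1$, let $\mathcal E_K(A)$ consist of those $F\in\mathcal E$ whose derivatives of all orders less than $K$ vanish on $Z$. We shall use the function $\psi$ and the constant $\tau$ from (A.2) and (A.3). Put $c_0=2\tau$.

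**LEMMA 3.** *If $\rho_A(\xi)\ge c_0$, there is $\varphi\in L_2(B)$ such that $\|\varphi\|_2\le c$, $\hat\varphi\in\mathcal E_1(A)$, and $\hat\varphi(\xi)\ge1/2$.*

*Proof.* Write $\xi=R\omega$ with $\omega\in S$, and take $H$ as in (4), with $j\le k_A(\omega)$. Define

$$F(\xi+u)=H(\omega+v)\,\big[(1-\omega\cdot v)\psi(\tau v)\big]^j\,\psi(u/2),\qquad v=u/R.$$

Since $\omega+v=(\xi+u)/R$, the function $F$ vanishes on $Z$. Also $F(\xi)\ge1/2$.

For real $v$ put $s=\omega\cdot v$ and $t^2=|v|^2-s^2$. Then

$$|\omega+v|^2(1-s)^2=(1-s^2)^2+t^2(1-s)^2\le(1+s^2)^2+2t^2(1+s^2)\le(1+|v|^2)^2 .$$

Together with (4) and (A.3) this gives $|F(\xi+u)|\le|\psi(u/2)|\le1$ for real $u$.

The function $F$ is a polynomial times the Fourier transform of a smooth function supported in the ball of radius $j\tau/R+1/2\le1$. Hence $F=\hat\varphi$ with $\varphi$ supported in $B$. Plancherel's identity gives $\|\varphi\|_2\le c$, and (A.1) gives $F\in\mathcal E$. ∎

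In the opposite direction we have an analogue of the Schwarz lemma.

**LEMMA 4.** *If $F\in\mathcal E_1(A)$, then $|F(\xi)|\le c\rho_A(\xi)$ for all $\xi\in\mathbf R^d$.*

*Proof.* Let $F=\sum_{j\ge1}F_j$ be the expansion into homogeneous polynomials. Each $F_j$ vanishes on $Z$, because $Z$ is a cone. Cauchy's inequality for $z\mapsto F(z\eta)$, $\eta\in S$, on the circle $|z|=j$ gives $\|F_j\|\le(e/j)^j$.

Write $\xi=R\omega$ and $N=[e^2R]$. For $j>N$ we have

$$R^j\|F_j\|\le (eR/j)\,e^{1-j}\le e^{-j}.$$

Hence the polynomial $P=\sum_{j\le N}R^jF_j$ satisfies $\|P\|\le2$. Applying Lemma 1 to $P$ and to each of the remaining terms, we obtain

$$|F(\xi)|\le\frac4{k_A(\omega)}\Big(2N+eR\sum_{j\ge1}e^{1-j}\Big)\le\frac{cR}{k_A(\omega)}.\qquad∎$$

The next result shows that the same function $\rho_A$ controls zeros of every multiplicity. The use of $L_2$ estimates to pass from multiple to simple zeros is due to Bombieri [2], Skoda [17], and Waldschmidt [21], who applied it to degrees of hypersurfaces.

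**THEOREM 4.** *If $F\in\mathcal E_K(A)$, then for all $\xi\in\mathbf R^d$,*

$$|F(\xi)|\le\big(c_4\,\rho_A(\xi)/K\big)^{K/m}.$$

*Proof.* Assume that $F(\xi)\ne0$, and put

$$u(\zeta)=\frac mK\log|F(K\zeta/m)|,\qquad \eta=\frac{m\xi}K .$$

The function $u$ is plurisubharmonic, and $u(\zeta)\le|\operatorname{Im}\zeta|$. Let $G$ be the entire function given by (A.4), so that $G(\eta)=1$.

Let $L\in A$. The derivatives of $F$ of order less than $K$ vanish on $L$, and hence on $L+iL$. Therefore, near any point of $L$,

$$e^{-2u(\zeta)}\ge C^{-1}\operatorname{dist}(\zeta,L+iL)^{-2m}.$$

The real codimension of $L+iL$ is $2m$, so the right side is not locally integrable. Since the integral in (A.4) is finite, $G$ vanishes on $Z$.

The mean value inequality on unit balls and (A.4) give

$$|G(\zeta)|\le c\,e^{-u(\eta)}(1+|\zeta-\eta|)^{d+1}e^{|\operatorname{Im}\zeta|}.$$

By (A.2), for a small enough constant $c'$ depending only on $d$, the function $c'e^{u(\eta)}G(\zeta/2)\psi(\zeta/2-\eta)$ belongs to $\mathcal E_1(A)$. Lemma 4 at the point $2\eta$ now yields

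$$|F(\xi)|^{m/K}=e^{u(\eta)}\le c\rho_A(2\eta)=2cm\,\rho_A(\xi)/K.\qquad∎$$

## 3. AVERAGING OF THE BEST APPROXIMATION OVER SHIFTS

For $\delta>0$ let $N_K(A,\delta)$ be the closed subspace of all $\varphi\in L_2(\delta B)$ such that the derivatives of $\hat\varphi$ of order less than $K$ vanish on $Z(A)$. On compact sets, every function of $M(A)$ is a uniform limit of combinations of the exponentials $e^{i\xi\cdot x}$, $\xi\in Z(A)$. Hence $N_1(A,\delta)$ is the orthogonal complement of $M(A)$ in $L_2(\delta B)$. Put

$$D_K(f,A)=\sup|\langle f,\varphi\rangle|,\qquad e_K(\xi)=\sup|\hat\varphi(\xi)|,$$

where $\varphi$ runs over the unit ball of $N_K(A,1)$. In particular,

$$D_1(f,A)=\operatorname{dist}(f,M(A)).$$

For such $\varphi$ we have $|B|^{-1/2}\hat\varphi\in\mathcal E_K(A)$. Thus Lemmas 3 and 4 and Theorem 4 give

$$e_1(\xi)\ge c\quad\text{if }\rho_A(\xi)\ge c_0, \tag{5}$$

$$e_1(\xi)\le c\min\{1,\rho_A(\xi)\}\quad\text{for all }\xi, \tag{6}$$

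$$e_K(\xi)\le ce^{-K}\quad\text{if }\rho_A(\xi)\le2. \tag{7}$$

**LEMMA 5.** *Let $\Pi_\delta$ denote restriction to $\delta B$ followed by orthogonal projection onto $N_K(A,\delta)$. For $f\in L_2(\mathbf R^d)$,*

$$\int_{\mathbf R^d}\|\Pi_\delta f(y+\cdot)\|^2_{L_2(\delta B)}\,dy=\frac{\delta^d}{(2\pi)^d}\int e_K(\delta\xi)^2|\hat f(\xi)|^2d\xi .$$

*Proof.* Let $\{\varphi_j\}$ be an orthonormal basis of $N_K(A,\delta)$. The function $y\mapsto\int f(y+x)\overline{\varphi_j(x)}\,dx$ has Fourier transform $\hat f\,\overline{\hat\varphi_j}$. The sum $\sum_j|\hat\varphi_j(\xi)|^2$ is the squared norm of the functional $\varphi\mapsto\hat\varphi(\xi)$ on $N_K(A,\delta)$. Since $Z(A)$ is invariant under dilations, this sum equals $\delta^de_K(\delta\xi)^2$. It remains to apply Plancherel's identity and sum over $j$. ∎

**THEOREM 5.** *For all $f\in L_2(\mathbf R^d)$ and $K\ge1$,*

$$D_K(f,A)^2\le c\int e_K(2\xi)^2|\hat f(\xi)|^2d\xi. \tag{8}$$

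*If $f$ vanishes outside $\theta B$ and $\delta=(1-\theta)/2$, then*

$$\operatorname{dist}(f,M(A))^2\ge c\int e_1(\delta\xi)^2|\hat f(\xi)|^2d\xi. \tag{9}$$

*Proof.* If $\varphi\in N_K(A,1)$ and $|y|\le1$, then $\varphi(y+\cdot)\in N_K(A,2)$. The inner product of $f(y+\cdot)$ with this function in $L_2(2B)$ equals $\langle f,\varphi\rangle$. Hence

$$D_K(f,A)\le\|\Pi_2f(y+\cdot)\|_{L_2(2B)}\qquad(y\in B).$$

Squaring, integrating over $B$, and using Lemma 5, we obtain (8).

Now let $K=1$ and $g\in M(A)$. Let $r$ equal $f-g$ on $B$ and zero elsewhere. We claim that

$$\|\Pi_\delta f(y+\cdot)\|_{L_2(\delta B)}\le\|r(y+\cdot)\|_{L_2(\delta B)}\qquad\text{for all }y\in\mathbf R^d .$$

If $|y|\le1-\delta$, this holds because $y+\delta B\subset B$, while $g(y+\cdot)$ belongs to $M(A)$ and is annihilated by $\Pi_\delta$. If $|y|>1-\delta=\theta+\delta$, the left side is zero.

The integral in $y$ of the square of the right side is $\delta^d|B|\,\|f-g\|_2^2$. So (9) follows from Lemma 5. ∎

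## 4. SOME ESTIMATES FOR COALESCING SUBSPACES

We begin with a fact about coalescing points, in the spirit of de Boor and Ron [3]. For a polynomial or an entire function $G$, we denote by $G_{[j]}$ its homogeneous part of degree $j$.

**LEMMA 6.** *Let $Y\subset\mathbf R^m$ be finite, let $w\in\mathbf R^m$, and let $j\ge0$. Suppose that $P_{[j]}(w)=0$ for every polynomial $P$ of degree at most $j$ that vanishes on $Y$. Let entire functions $G_\varepsilon$ vanish on $\varepsilon Y$ and converge locally uniformly to $G$ along a sequence $\varepsilon\to0$. Then $G_{[j]}(w)=0$.*

*Proof.* By linear algebra there are numbers $\mu_\eta$ such that $P_{[j]}(w)=\sum_{\eta\in Y}\mu_\eta P(\eta)$ for all $P$ of degree at most $j$. Apply this to the Taylor polynomial of degree $j$ of $G_\varepsilon(\varepsilon\,\cdot)$. Its values on $Y$ are $O(\varepsilon^{j+1})$, so $\varepsilon^j(G_\varepsilon)_{[j]}(w)=O(\varepsilon^{j+1})$. Divide by $\varepsilon^j$ and pass to the limit. ∎

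**LEMMA 7.** *Let $\operatorname{card}A\le n$.*

(1) *For all $f\in L_2(B)$ and $K\ge1$ we have $\operatorname{dist}(f,M_{K^mn})\le D_K(f,A)$.*

(2) *If $\lambda>0$ and $K\ge4^mc_0c_4\lambda$, then $E_{K^mn}(f)^2\le\int_{\rho_A>\lambda}|\hat f|^2d\xi$ for all $f\in L_2(\mathbf R^d)$.*

*Proof.* For each $L\in A$ choose orthonormal coordinates $(\xi',\xi'')\in L\times L^\perp$, with $\xi'=(\xi_1,\dots,\xi_l)$. Replace $L$ by the $K^m$ subspaces

$$\{(\xi',\varepsilon\xi_1\nu):\xi'\in\mathbf R^l\},\qquad \nu\in\{0,\dots,K-1\}^m. \tag{10}$$

Denote the resulting family by $A_\varepsilon$.

We first show that any locally uniform limit $F$ of functions $F_\varepsilon\in\mathcal E_1(A_\varepsilon)$, $\varepsilon\to0$, belongs to $\mathcal E_K(A)$. If $\xi_1\ne0$, no nonzero polynomial of degree less than $K$ vanishes on the grid $\{\xi_1\nu\}$. By Lemma 6, $F(\xi',\cdot)$ has a zero of order at least $K$ at the origin. By continuity this holds for all real $\xi'$, and differentiation in $\xi'$ gives the assertion.

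To prove part (1), choose $\varphi_\varepsilon$ in the unit ball of $N_1(A_\varepsilon,1)$ with $\langle f,\varphi_\varepsilon\rangle=\operatorname{dist}(f,M(A_\varepsilon))$. Along a sequence $\varepsilon\to0$ these functions converge weakly to some $\varphi$, and their Fourier transforms converge locally uniformly. Thus $\varphi$ lies in the unit ball of $N_K(A,1)$, and

$$\operatorname{dist}(f,M_{K^mn})\le\langle f,\varphi\rangle\le D_K(f,A).$$

To prove part (2), let $\rho_A(\xi)\le\lambda$. Suppose that $\xi\notin\Omega(A_\varepsilon)$ for a sequence $\varepsilon\to0$. Lemma 3 gives $F_\varepsilon\in\mathcal E_1(A_\varepsilon)$ with $F_\varepsilon(c_0\xi)\ge1/2$. A subsequence converges to some $F\in\mathcal E_K(A)$. By Theorem 4,

$$1/2\le F(c_0\xi)\le(c_4c_0\lambda/K)^{K/m}\le4^{-K},$$

which is impossible. Hence every point of $\{\rho_A\le\lambda\}$ lies in $\Omega(A_\varepsilon)$ for all small $\varepsilon$. Dominated convergence completes the proof. ∎

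Coalescing subspaces can also cast a curved shadow. Suppose that $l\ge2$ and $m\ge3$. Write points of $\mathbf R^d$ as $(\xi',w)\in\mathbf R^l\times\mathbf R^m$, and for $N\ge1$ put

$$\Gamma_N=\{(\xi',w):\ \xi_2\ne0,\quad \xi_2^2w_3=\xi_1^2w_2,\quad w_i=0\ (i>3),\quad |w|\le9N\}.$$

**LEMMA 8.** *Every finite subset of $\Gamma_N$ lies in the shadow of a family of at most $cN^2$ subspaces.*

*Proof.* Put $k=[9ec_0N]+2$. Consider the linear maps $T_{\lambda,t}\colon\mathbf R^l\to\mathbf R^m$ given by

$$T_{\lambda,t}\,\xi'=\big(\lambda\xi_2,\ \lambda^2(t\xi_2-\xi_1),\ \lambda^2t^2(t\xi_2-\xi_1),\ 0,\dots,0\big).$$

Let $A_\varepsilon$ consist of the graphs of $\varepsilon T_{\lambda,t}$ for $\lambda\in\{0,\dots,2k\}$ and $t\in\{0,\dots,3k\}$. It suffices to show that each point of $\Gamma_N$ lies in $\Omega(A_\varepsilon)$ for all small $\varepsilon$.

Suppose that this fails at some point, and let $(\xi',w)$ be that point multiplied by $c_0$. By Lemma 3 and compactness, there are $F_\varepsilon\in\mathcal E_1(A_\varepsilon)$ converging along a sequence to $F\in\mathcal E$ with $F(\xi',w)\ge1/2$.

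Let $Y$ be the set of points $T_{\lambda,t}\xi'$, with $(\lambda,t)$ in the above grid. Let a polynomial $P$ of degree at most $j\le k$ vanish on $Y$. Then $P(T_{\lambda,t}\xi')$ has degree at most $2k$ in $\lambda$ and at most $3k$ in $t$. It therefore vanishes for all real $\lambda,t$.

If $w_1\ne0$, take

$$\lambda=\frac{Rw_1}{\xi_2},\qquad t=\frac{\xi_1}{\xi_2}+\frac{Rw_2}{\lambda^2\xi_2},\qquad R\to\infty .$$

Then $t\to\xi_1/\xi_2$ and

$$R^{-1}T_{\lambda,t}\xi'=(w_1,w_2,t^2w_2,0,\dots,0)\to w .$$

Hence $P_{[j]}(w)=\lim R^{-j}P(T_{\lambda,t}\xi')=0$. By continuity in $w_1$, the same is true when $w_1=0$.

Lemma 6, applied to $F_\varepsilon(\xi',\cdot)$ for $j=0,\dots,k$, shows that $z\mapsto F(\xi',zw)$ has a zero of order greater than $k$ at the origin. On the disk $|z|\le e$ this function is bounded by $e^{9ec_0N}$. The Schwarz lemma gives $|F(\xi',w)|\le e^{9ec_0N-k}<1/2$, a contradiction. ∎

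## 5. PROOF OF THEOREMS 1 AND 2

*Proof of Theorem 1.* The function $\rho_A$ is positively homogeneous of degree one. The upper bound therefore follows from (8) with $K=1$ and (6). The lower bound follows from (9) and (5), with $c_3=2c_0$. ∎

*Proof of the Lower Bound in Theorem 2.* Put $\lambda=c_3/(1-\theta)$, fix an integer $K\ge4^mc_0c_4\lambda$, and let $b=K^m$. If $\operatorname{card}A\le n$, then Lemma 7(2) and Theorem 1 give

$$E_{bn}(f)^2\le\int_{\rho_A>\lambda}|\hat f|^2d\xi\le c\operatorname{dist}(f,M(A))^2 .$$

Taking the infimum over $A$, we obtain (3).

*Proof of the Upper Bound in Theorem 2.* Let $\varepsilon>0$. For $j=0,\dots,J$ choose a family $A_j$ of at most $2^j$ subspaces that attains $E_{2^j}(f)$ to within $\varepsilon$. Define $f_j\in L_2(\mathbf R^d)$ by letting $\hat f_j=\hat f$ on

$$\Omega(A_j)\setminus\bigcup_{i<j}\Omega(A_i),$$

and $\hat f_j=0$ elsewhere. Put $f_{J+1}=f-f_0-\dots-f_J$. Then

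$$\|\hat f_j\|_{L_2(\mathbf R^d)}\le E_{[2^{j-1}]}(f)+\varepsilon\qquad(0\le j\le J+1).$$

For $j\le J$ let $K_j=(J-j+1)^2$ and $n_j=K_j^m2^j$. By Lemma 7(1), (8), and (7),

$$\operatorname{dist}(f_j,M_{n_j})\le ce^{-K_j}\|\hat f_j\|_{L_2(\mathbf R^d)}.$$

Moreover,

$$\sum_{j=0}^J n_j\le2^J\sum_{i\ge0}2^{-i}(i+1)^{2m}\le a2^J .$$

Add the approximants of $f_0,\dots,f_J$, approximate $f_{J+1}$ by zero, and let $\varepsilon\to0$. This proves (2).

The sequence $\{2^{\alpha i}e^{-i^2}\}_{i\ge0}$ belongs to $l_{\min(1,q)}$, so convolution with it is bounded on $l_q$. Both $E_n(f)$ and $\operatorname{dist}(f,M_n)$ are nonincreasing in $n$ and bounded by $c\|f\|_2$. Hence (2) and (3) imply the stated equivalence. Theorem 2 is proved. ∎

**COROLLARY 1.** *Let $f\in L_2(B)$, and let $\chi\in C^\infty$ have its support in the interior of $B$. If $\operatorname{dist}(f,M_n)=O(n^{-\alpha})$, then $E_n(\chi f)=O(n^{-\alpha})$. Conversely, the latter condition implies that $f$ is approximated at the rate $O(n^{-\alpha})$ on the set where $\chi=1$.*

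*Proof.* The converse follows from (2). For the first assertion, let $p$ be a polynomial of degree less than $K$. If $\varphi\in N_K(A,1)$, then $\bar p\varphi\in N_1(A,1)$. Therefore Lemma 7(1) gives

$$\operatorname{dist}(pf,M_{K^mn})\le\max_B|p|\cdot\operatorname{dist}(f,M_n).$$

By Jackson's theorem [19], $\chi=\sum_{i\ge0}p_i$ on $B$, where $\deg p_i<2^i$ and $\max_B|p_i|=O(2^{-is})$ for every $s$. With $n_i=[n2^{-i(m+1)}]$ we obtain

$$\operatorname{dist}(\chi f,M_{2n})\le C\sum_{i\ge0}\max_B|p_i|\,(n_i+1)^{-\alpha}\le Cn^{-\alpha}.$$

It remains to apply (3). ∎

**COROLLARY 2.** *Let $f$ vanish outside $\theta B$, and let $t=C(d,\theta)\,n^{1/m}$ with a large enough constant. Then*

$$\operatorname{dist}(f,M_n)^2\ge c\inf_{\sigma(G)\ge1/2}\ \int_{|\xi|\ge t,\ \xi/|\xi|\in G}|\hat f(\xi)|^2d\xi .$$

*Proof.* If $\operatorname{card}A\le n$, then by Lemma 2 the set $G=\{k_A\le cn^{1/m}\}$ has measure at least $1/2$ for a suitable $c$. Apply Theorem 1. ∎

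For example, let $\phi\ne0$ be smooth, radial, and supported in $\frac12B$. A fixed multiple of $t^{d/2-r}\phi(tx)$ belongs to $W_2^{r,d}$, and by Corollary 2 its distance from $M_n$ is at least $C^{-1}n^{-r/m}$.

On the other hand, no nonzero homogeneous polynomial of degree less than $K$ vanishes on all the $K^m$ subspaces (10). By (4), their shadow contains the ball of radius $K$. Thus $E_n(f)\le Cn^{-r/m}$ on $W_2^{r,d}$, and (2) gives the matching upper bound. This recovers the theorem of Maiorov [12] and the $L_2$ case of [7].

## 6. PROOF OF THEOREM 3

Let $N$ run over all sufficiently large powers of two. Let $\Lambda_N$ be the set of points of $\Gamma_N$ such that

$$\xi_1,\dots,\xi_l,w_1,w_2\in2\pi d\,\mathbf Z,\qquad N^2\le\xi_i<2N^2,\qquad N\le w_1,w_2<2N .$$

These coordinates determine $w_3$, and the condition $|w|\le9N$ holds automatically. Hence $\nu_N=\operatorname{card}\Lambda_N\asymp N^{2l+2}$.

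**LEMMA 9.** *Let $1\le D\le N/4$. At most $cD^{d+1}N^{2l-1/3}$ points of $\Lambda_N$ lie within distance $D$ of a given $l$-dimensional subspace $L$.*

*Proof.* Let $U$ be the set of points of $L$ within distance $2D$ of $\Lambda_N$. Project the points in question onto $L$, and take the unit balls in $L$ about their projections. These balls lie in $U$ and overlap at most $cD^d$ times. It is therefore enough to prove that

$$\operatorname{vol}_l U\le cN^{2l}(D/N)^{1/3}. \tag{11}$$

On $U$ we have $\xi'\in Q=[N^2/2,3N^2]^l$, $|w|\le10N$, and $w_2\ge N/2$.

Suppose first that $L$ contains a unit vector whose $w$-component has length at least $1/2$. Every line parallel to this vector meets $U$ in a set of length at most $40N$. The diameter of $U$ is at most $cN^2$. Hence $\operatorname{vol}_lU\le cN^{2l-1}$, and (11) holds.

Otherwise $L$ is the graph of a linear map $\xi'\mapsto w(\xi')$ of norm at most one. Consider the cubic form

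$$p(\xi')=\xi_2^2\,w_3(\xi')-\xi_1^2\,w_2(\xi').$$

If $U$ is nonempty, some coefficient of the linear form $w_2(\xi')$ has modulus at least $c/N$. The two terms of $p$ have no monomial in common. By scaling and equivalence of norms on cubic forms, $\max_Q|p|\ge cN^5$.

The polynomial $\xi_2^2w_3-\xi_1^2w_2$ vanishes on $\Lambda_N$, and its gradient is at most $cN^4$ within distance $2D$ of $\Lambda_N$. So $|p|\le cDN^4$ on the projection of $U$ to $Q$. Now (11) follows from (A.5). ∎

Lemmas 8 and 9, with $D=1$, prove the covering statement of the Introduction. The set $\Lambda_N$ lies in the shadow of $O(N^2)$ subspaces, but at least $cN^{7/3}$ unit neighborhoods of subspaces are needed to cover it.

Define

$$u_N(x)=\nu_N^{-1/2}\sum_{\xi\in\Lambda_N}e^{i\xi\cdot x},\qquad a_N=(N^2\log^mN)^{-\alpha},\qquad f=\sum_Na_Nu_N .$$

Any two points of $\bigcup_N\Lambda_N$ differ in some coordinate by a nonzero multiple of $2\pi d$. The exponentials are therefore orthogonal on $[-1,1]^d$. Thus $\|u_N\|_2\le c$, and the series converges in $L_2(B)$.

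*Proof of the Upper Bound in Theorem 3.* Let $n$ be large, and let $N_0$ be the largest power of two with $N_0^2\log^mn\le n$. For $N\le N_0$, Lemma 8 gives a family $A^N$ with $\operatorname{card}A^N\le cN^2$ and $\Lambda_N\subset\Omega(A^N)$.

Put $K=[(\alpha+d)\log n]+1$. By (7),

$$D_K(u_N,A^N)\le c\,\nu_N^{1/2}e^{-K}\le cn^{-\alpha}.$$

By Lemma 7(1), the sum $\sum_{N\le N_0}a_Nu_N$ is approximated to within $Cn^{-\alpha}$ by at most $cK^mN_0^2\le Cn$ ridge functions. The rest of the series has norm at most $Ca_{N_0}\le Cn^{-\alpha}$. Hence $\operatorname{dist}(f,M_n)=O(n^{-\alpha})$.

*Proof of the Lower Bound in Theorem 3.* Choose $\kappa\in(0,1)$ so small that $\mu=7/3-(d+1)\kappa$ satisfies $\mu>2\alpha/\beta$. Let $N$ be the least power of two with $N^\mu\ge C_1n$, where $C_1$ is a large constant. Put $D=N^\kappa$.

Let $g=\sum_{i=1}^nh_i(\pi_{L_i}x)$, where each term has norm at most $n^\gamma$. Let $\Lambda'$ be the set of points of $\Lambda_N$ at distance greater than $D$ from every $L_i$. By Lemma 9 and the choice of $C_1$, we have $\operatorname{card}\Lambda'\ge\nu_N/2$.

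Let $\chi_0$ be the convolution of the uniform probability density on $[-\frac1{2d},\frac1{2d}]$ with a smooth probability density supported in the same interval. Put

$$\chi(x)=\prod_{i=1}^d\chi_0(x_i),\qquad \varphi(x)=\chi(x)\sum_{\xi\in\Lambda'}e^{i\xi\cdot x}.$$

The function $\chi$ is smooth and supported in $B$. Also $\hat\chi(0)=1$, and $\hat\chi$ vanishes whenever some coordinate is a nonzero multiple of $2\pi d$. Therefore

$$\langle f,\varphi\rangle=a_N\nu_N^{-1/2}\operatorname{card}\Lambda'\ge\tfrac12a_N\nu_N^{1/2},\qquad\|\varphi\|_2\le c\,\nu_N^{1/2}.$$

Let $\xi\in\Lambda'$. The function $h_i(\pi_{L_i}x)$ is constant in the direction of $\xi-\pi_{L_i}\xi$, a vector of length greater than $D$. Integrating by parts $s$ times in this direction, we obtain

$$|\langle h_i\circ\pi_{L_i},\,\chi e^{i\xi\cdot x}\rangle|\le C_s\,n^\gamma D^{-s}.$$

Consequently,

$$\|f-g\|_2\ge\frac{|\langle f-g,\varphi\rangle|}{\|\varphi\|_2}\ge c\,a_N-C_s\,n^{1+\gamma}\nu_N^{1/2}N^{-\kappa s}.$$

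Since $N\asymp n^{1/\mu}$, the last term is $o(a_N)$ when $s$ is large enough. Finally,

$$a_N\asymp n^{-2\alpha/\mu}(\log n)^{-m\alpha},\qquad 2\alpha/\mu<\beta .$$

Thus $\|f-g\|_2\ge n^{-\beta}$ for all large $n$. Theorem 3 is proved. ∎

## APPENDIX

### Entire Functions of Exponential Type

(1) The Phragmén–Lindelöf principle (see [18, Chap. III]) implies that

$$\varphi\in L_2(B),\quad\sup_{\mathbf R^d}|\hat\varphi|\le1\quad\Longrightarrow\quad|\hat\varphi(\zeta)|\le e^{|\operatorname{Im}\zeta|}\quad(\zeta\in\mathbf C^d). \tag{A.1}$$

(2) Let $\psi$ be the Fourier transform of a fixed smooth even probability density supported in $B$. Then $\psi(0)=1$, and integration by parts gives, for every $s$,

$$|\psi(\zeta)|\le C_s(1+|\zeta|)^{-s}e^{|\operatorname{Im}\zeta|}. \tag{A.2}$$

On $\mathbf R^d$ the function $\psi$ has a nondegenerate maximum at the origin, satisfies $|\psi|<1$ elsewhere, and decreases rapidly. Hence there is $\tau=\tau(d)$ such that

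$$|\psi(\tau v)|\le(1+|v|^2)^{-1}\qquad(v\in\mathbf R^d). \tag{A.3}$$

### Extension from a Point

The following is the case of a single point in Ohsawa's version [14] of the Ohsawa–Takegoshi extension theorem. Let $u$ be plurisubharmonic on $\mathbf C^d$, and let $u(\eta)>-\infty$. Then there is an entire function $G$ with $G(\eta)=1$ and

$$\int_{\mathbf C^d}\frac{|G(\zeta)|^2e^{-2u(\zeta)}}{(1+|\zeta-\eta|^2)^{d+1}}\,dV(\zeta)\le c\,e^{-2u(\eta)}, \tag{A.4}$$

where $c$ depends only on $d$.

### The Remez Inequality

Let $p\ne0$ be a real polynomial of degree at most three, and let $Q\subset\mathbf R^l$ be a cube. The inequality of Brudnyi and Ganzburg [4] implies that for all $\varepsilon>0$,

$$\operatorname{vol}_l\{x\in Q:|p(x)|\le\varepsilon\max_Q|p|\}\le c\,\varepsilon^{1/3}\operatorname{vol}_lQ. \tag{A.5}$$

## REFERENCES

1. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* **39** (1993), 930–945.
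2. E. Bombieri, Algebraic values of meromorphic maps, *Invent. Math.* **10** (1970), 267–287.
3. C. de Boor and A. Ron, On multivariate polynomial interpolation, *Constr. Approx.* **6** (1990), 287–302.
4. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* **7** (1973), 345–356.
5. E. J. Candès, "Ridgelets: Theory and Applications," Ph.D. thesis, Stanford University, 1998.
6. R. Eldan and O. Shamir, The power of depth for feedforward neural networks, *in* "Proc. 29th Conference on Learning Theory, 2016," pp. 907–940.
7. P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.
8. V. N. Konovalov, D. Leviatan, and V. E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, *J. Approx. Theory* **152** (2008), 20–51.
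9. H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.* **117** (1967), 37–52.
10. V. Ya. Lin and A. Pinkus, Fundamentality of ridge functions, *J. Approx. Theory* **75** (1993), 295–311.
11. B. F. Logan, The uncertainty principle in reconstructing functions from projections, *Duke Math. J.* **42** (1975), 661–706.
12. V. E. Maiorov, On best approximation by ridge functions, *J. Approx. Theory* **99** (1999), 68–94.
13. F. Natterer, "The Mathematics of Computerized Tomography," Teubner, Stuttgart, 1986.
14. T. Ohsawa, On the extension of $L^2$ holomorphic functions II, *Publ. Res. Inst. Math. Sci.* **24** (1988), 265–275.
15. K. I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, *Proc. Steklov Inst. Math.* **219** (1997), 265–280.
16. I. Safran, R. Eldan, and O. Shamir, Depth separations in neural networks: What is actually being separated?, arXiv:1904.06984.
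17. H. Skoda, Estimations $L^2$ pour l'opérateur $\bar\partial$ et applications arithmétiques, *in* Lecture Notes in Math., Vol. 578, pp. 314–323, Springer-Verlag, Berlin, 1977.
18. E. M. Stein and G. Weiss, "Introduction to Fourier Analysis on Euclidean Spaces," Princeton Univ. Press, Princeton, NJ, 1971.
19. A. F. Timan, "Theory of Approximation of Functions of a Real Variable," Macmillan, New York, 1963.
20. B. A. Vostrecov and M. A. Kreines, Approximation of continuous functions by superpositions of plane waves, *Dokl. Akad. Nauk SSSR* **140** (1961), 1237–1240.
21. M. Waldschmidt, Propriétés arithmétiques de fonctions de plusieurs variables (II), *in* Lecture Notes in Math., Vol. 578, pp. 108–135, Springer-Verlag, Berlin, 1977.
22. Y. Wang, Sharp approximation rates for shallow ReLU neural networks on critical Besov classes, arXiv:2609.06418.
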